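# The Memory Needed to Learn with an Approximation Oracle in Online Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Follow-the-Perturbed-Leader (FPL) carries only the cumulative loss vector from one round to the next. This suffices when the offline problem has an exact algorithm or an FPTAS. The known reductions for a general $\alpha$-approximation oracle also keep a state that depends on the order in which the losses arrived. We ask how large this extra state has to be. Consider a player with $d$ base arms who is given the cumulative loss for free, keeps $s$ further bits, and makes polynomially many oracle calls per round. For $1<\alpha\le2$, we prove that the smallest factor $\gamma$ for which sublinear $\gamma$-scaled regret is possible is
$$\widetilde\Theta\left(1+\frac{(\alpha-1)d}{s+1}\right).$$
A constant factor therefore costs about $(\alpha-1)d$ bits. This memory is needed however the oracle is used, even with a number of calls per round that is exponential in $(\alpha-1)d$.

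**Keywords** online combinatorial optimization, approximation oracle, scaled regret, memory, follow-the-perturbed-leader

## 1 Introduction

### 1.1 Background

In online combinatorial optimization, the best action in hindsight depends only on the sum of the loss vectors. Many standard algorithms use nothing else about the past. FPL, exponential weights and Follow-the-Regularized-Leader all choose an action from the cumulative loss, the round number and some random numbers.

Yang, Chen, Zhang and Sun [1] keep this design for NP-hard problems. They add nonnegative noise to an estimate of the cumulative loss and pass it to an approximation algorithm. With an FPTAS run at ratio $1+\varepsilon/(2T)$, they obtain $(1+\varepsilon)$-scaled regret $O(T^{2/3})$ under semi-bandit feedback. They leave general approximation oracles open, and they observe that the reductions which handle such oracles [2–4] are more complicated.

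Those reductions differ from FPL in one basic respect. They store a point of $\mathbb R^d$, or a list of cutting planes, that is not determined by the cumulative loss. One might hope to dispense with this state by using the oracle more cleverly, for example by averaging many answers, solving a regularized problem, or replaying an artificial history. This leads to our question: *how much must a player remember in addition to the cumulative loss?*

### 1.2 Our Contribution

We answer the question up to logarithmic factors for every $1<\alpha\le 2$.

- We give an algorithm that keeps $s$ extra bits and attains the factor $1+\varepsilon+O(\alpha-1)+\widetilde O\big((\alpha-1)d/(\varepsilon^2(s+1))\big)$ against adaptive adversaries. Its scaled regret and its number of calls per round are bounded independently of $T$.
- We prove that every player with $s$ extra bits and $Q$ calls per round has linear $\gamma$-scaled regret, for $\gamma\ge2$, unless $s+\ln(Qd)=\Omega\big((\alpha-1)d/(\gamma\ln^3\gamma)\big)$. The adversary is oblivious and the oracle is a fixed function. The action set is upward closed, like those of the vertex cover and shopping problems in [1].

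Together these results explain the role of the FPTAS. An oracle whose error $\alpha-1$ is about $1/d$ makes extra memory unnecessary. With a $1.01$-approximation oracle, every polynomial-query rule based on the cumulative loss alone loses a factor $\widetilde\Omega(d)$, whereas a player with enough memory loses only $1.01$ [2].

### 1.3 Related Work

Kalai and Vempala [5] discuss FPL with an FPTAS and with oracles that satisfy a coordinatewise guarantee. Fujita, Hatano and Takimoto [6] treat approximation algorithms based on relaxations. Kakade, Kalai and Ligett [2] obtained $O(\sqrt T)$ $\alpha$-scaled regret from any oracle under full information, and Garber [3] and Hazan, Hu, Li and Li [4] reduced the number of calls.

The closest negative result is also in [2], which gives examples where playing the oracle's answer to the cumulative loss fails. Those examples concern one particular rule. We know of no earlier result that covers all rules based on the cumulative loss, or that bounds the additional memory.

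Memory bounds for the experts problem [7, 8] restrict the player's ability to store the cumulative loss, which is free in our model. Foster, Han, Qian and Rakhlin [9] prove limits on memoryless reductions from online to offline statistical estimation.

Our algorithm follows [4] in optimizing over a shrinking outer approximation. Its separation-or-decomposition step goes back to Carr and Vempala [10], and we implement it by multiplicative weights [11]. It rounds losses with Morris counters [12].

Our lower bound hides actions behind an approximation algorithm, as do the impossibility results for black-box mechanism design of Chawla, Immorlica and Lucier [13] and of Gergatsouli, Lucier and Tzamos [14]. It also borrows the tracing idea of Boneh–Shaw fingerprinting codes [15] and the random construction of $\varepsilon$-nets [16].

## 2 Problem Statement and Preliminaries

Let $d\ge2$ and let $\mathcal S\subseteq\{0,1\}^d$ be a nonempty action set. In round $t=1,\dots,T$ the player chooses $V_t\in\mathcal S$. The adversary chooses $\ell_t\in[0,1]^d$, possibly depending on $V_1,\dots,V_{t-1}$. Write $L_t=\ell_1+\dots+\ell_t$. As in [1], the $\gamma$-scaled regret is
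$$R_T^\gamma=\mathbb E\sum_{t=1}^TV_t^{\mathsf T}\ell_t-\gamma\min_{v\in\mathcal S}\mathbb E\,v^{\mathsf T}L_T .$$

For $w\in[0,\infty)^d$ let $\mathrm{OPT}(w)=\min_{v\in\mathcal S}v^{\mathsf T}w$. An *$\alpha$-approximation oracle* is a function $\mathcal O:[0,\infty)^d\to\mathcal S$ with $\mathcal O(w)^{\mathsf T}w\le\alpha\,\mathrm{OPT}(w)$. The player knows $d$, $\alpha$ and $T$, and has access to $\mathcal S$ only through $\mathcal O$. Its actions must be feasible almost surely on every instance.

**Definition 1.** An *$(s,Q)$-player* has a read-only random seed $\omega$ of unlimited length and a memory $\sigma_t\in\{0,1\}^s$. In round $t$ it receives $(t,L_{t-1},\sigma_{t-1},\omega)$, makes at most $Q$ adaptive oracle calls, and outputs $V_t$. It then sees $\ell_t$, makes at most $Q$ more calls, and writes $\sigma_t$. Computation within a round is unrestricted.

For example, the full-information version of the algorithm in [1] is a $(0,1)$-player.

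We use Hoeffding's inequality [17] for independent trials and in the following form. Let a set $Y$ of size $n$ be a union of independent uniformly random subsets, of prescribed sizes, of disjoint ground sets. For a fixed set $Z$, the ratio $|Y\cap Z|/n$ exceeds its mean by at least $u$ with probability at most $e^{-2nu^2}$. The same bound holds for the lower tail.

**Notation remark** We put $\delta=\alpha-1\in(0,1]$. Binary vectors are identified with sets, and $w(X)=\sum_{e\in X}w_e$. Inequalities between vectors are coordinatewise. The letter $C$ denotes sufficiently large absolute constants, and a tilde hides logarithmic factors independent of $T$.

## 3 Our Algorithm

The algorithm follows a regularized leader over a polyhedron whose constraints come from the oracle. It stores the most recent changes of a rounded loss vector, and it rebuilds the polyhedron in each round by replaying them. When the memory is full, it forgets the polyhedron. We will show that each such reset costs $O(\delta)$ times the current optimum.

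Assume that $0\notin\mathcal S$. Otherwise one call finds this action and the player can always use it. Fix $0<\varepsilon\le1/100$ and set
$$a=\frac{\varepsilon}{4\ln(2d/\varepsilon)},\qquad p=1+a,\qquad\eta=\varepsilon a,\qquad\kappa=\frac d{\varepsilon\eta}.$$
Let $J$ be the least integer with $\Gamma:=(1+\eta)^J\ge d/\varepsilon$, and let $\tau=\Gamma^{-4}$. Then $\Gamma\le2d/\varepsilon$ and $J=O(\varepsilon^{-2}\ln^2(2d/\varepsilon))$. Since $\tau^a\ge e^{-\varepsilon}$,
$$x\le e^{\varepsilon}x^p\quad\text{for all }x\ge\tau.\tag{1}$$

**Rounding.** The seed contains independent standard exponential variables $\xi_{i,l}$. The *counter* of arm $i$ in round $t$ is $c_{t,i}=\kappa(1+\eta)^n$, where $n\ge0$ is the largest integer with
$$\sum_{l=0}^{n-1}\eta\kappa(1+\eta)^l\,\xi_{i,l}\le L_{t-1,i}.$$

The *scale* $\Lambda_t$ is the largest number of the form $\kappa\Gamma^n$ that is at most $\min_{v\in\mathcal S}\max_{i\in v}c_{t,i}$. It can be found with $d$ calls, because an action avoiding a set $X$ exists exactly when the oracle returns one on the indicator vector of $X$. The scale never decreases, and
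$$\Lambda_t\le\mathrm{OPT}(c_t)\le d\Gamma\Lambda_t\le\varepsilon\Gamma^2\Lambda_t.\tag{2}$$

Let $w_t$ be $c_t$ with every coordinate clipped to $[\Lambda_t/\Gamma,\Gamma^3\Lambda_t]$. While the scale is fixed, $w_t$ changes by *steps*, each of which multiplies one coordinate by $1+\eta$. At most $4Jd$ steps occur at each scale. The memory holds a list of at most $b=\lfloor s/\lceil\log_2(d+1)\rceil\rfloor$ steps.

**Choosing an action.** Define $F_w(x)=\sum_iw_ix_i^p$. Lemma 2 below gives a deterministic procedure $\mathrm{Test}(x)$. It returns either a distribution on $\mathcal S$ with mean at most $x$, or a vector $y\ge0$ with $y^{\mathsf T}x=1$ and $y^{\mathsf T}\mathcal O(y)>1/\alpha$.

The procedure $\mathrm{Settle}(w,\mathcal K)$ computes $x=\arg\min_{\mathcal K}F_w$ and runs $\mathrm{Test}(x)$. If the result is a distribution $\mu$, it returns $(x,\mu)$. Otherwise it adds the constraint $y^{\mathsf T}z\ge\alpha$ to $\mathcal K$ and repeats.

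> **Algorithm 1** Regularized leader with bounded replay
>
> Start with an empty list. In each round $t$:
> 1. Compute $c_t,\Lambda_t,w_t$ from $L_{t-1}$. Undo the listed steps in $w_t$ to obtain a vector $w$.
> 2. Set $\mathcal K=[\tau,\infty)^d$ and run $\mathrm{Settle}(w,\mathcal K)$.
> 3. For each listed step in order, apply it to $w$ and run $\mathrm{Settle}(w,\mathcal K)$ again. Call the final polyhedron $\mathcal K_t$ and the final output $(x_t,\mu_t)$.
> 4. Using fresh random bits, draw $V_t$ from $\mu_t$ conditioned on containing no arm with $w_{t,i}=\Gamma^3\Lambda_t$.
> 5. Observe $\ell_t$ and compute $\Lambda_{t+1},w_{t+1}$. If the scale is unchanged and the steps from $w_t$ to $w_{t+1}$ fit in the list, append them. Otherwise empty the list. We call this a *reset*.

## 4 Theoretical Analysis

**Theorem 1.** *Let $1<\alpha\le2$, $s\ge0$ and $0<\varepsilon\le1$. Algorithm 1, run with parameter $\varepsilon/100$, is an $(s,Q)$-player with $Q=\mathrm{poly}(d,1/\varepsilon,1/(\alpha-1))$. For every $T$ and every adaptive adversary,*
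$$R_T^\gamma\le\frac{C\gamma d^2\ln(2d/\varepsilon)}{\varepsilon^3},\qquad\text{where}\quad\gamma=1+\varepsilon+C(\alpha-1)\left(1+\frac{d\ln^3(2d/\varepsilon)}{\varepsilon^2(s+1)}\right).$$

Our main result is the converse.

**Theorem 2.** *Let $1<\alpha\le2$, $\gamma\ge2$, $s\ge0$ and $Q\ge1$ satisfy*
$$(\alpha-1)d\ge C\gamma\ln^3\gamma\cdot\big(s+\ln(Qd)\big).\tag{3}$$
*For every $T\ge d^2$ and every $(s,Q)$-player, there are an upward-closed set $\mathcal S\subseteq\{0,1\}^d$, an $\alpha$-approximation oracle and a fixed loss sequence such that $R_T^\gamma\ge T/d$.*

**Corollary 1.** *Let $1<\alpha\le2$ and $Q=d^{C_0}$, where $C_0$ is any sufficiently large constant. The infimum of the factors $\gamma\ge1$ for which $(s,Q)$-players can guarantee $R_T^\gamma\le o(T)$ is $\widetilde\Theta\big(1+(\alpha-1)d/(s+1)\big)$.*

In particular, a constant factor is attainable with $O((\alpha-1)d\ln^3d)$ bits, and it requires $s+\ln(Qd)=\Omega((\alpha-1)d)$.

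### 4.1 Technical Lemmas

Lemmas 1–3 concern the algorithm. Lemmas 4–6 concern the hard instance.

#### 4.1.1 The algorithm

Let $\mathcal F_t$ be generated by $\ell_1,\dots,\ell_t$, $c_1,\dots,c_t$ and $V_1,\dots,V_{t-1}$.

**Lemma 1.** *We have $\mathbb E[c_{t+1}-c_t\mid\mathcal F_t]=\ell_t$. Given $\mathcal F_t$, the probability that counter $i$ moves in round $t$ and no other counter moves is at least $e^{-\varepsilon}\ell_{t,i}/(\eta c_{t,i})$.*

*Proof.* As a function of its cumulative loss, a counter of value $c$ jumps by $\eta c$ at rate $1/(\eta c)$, so it has drift one. The actions depend on the variables $\xi_{i,l}$ only through the counters. Hence, given $\mathcal F_t$, the remaining waiting times are independent exponentials. This proves the first claim.

Put $\rho_i=\ell_{t,i}/(\eta c_{t,i})$ and $\rho=\sum_i\rho_i\le d/(\eta\kappa)=\varepsilon$. The probability in the second claim is $(1-e^{-\rho_i})e^{-(\rho-\rho_i)}\ge\rho_ie^{-\rho}$. □

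**Lemma 2.** *For $x\in[\tau,\infty)^d$, $\mathrm{Test}(x)$ can be implemented with $n=\lceil6\ln d/(\tau\delta^2)\rceil$ calls.*

*Proof.* Start with $u=\mathbf 1$ and repeat the following $n$ times. Put $y_i=u_i/(x_i\|u\|_1)$ and $v=\mathcal O(y)$. If $y^{\mathsf T}v>1/\alpha$, return $y$. Otherwise multiply each $u_i$ by $\alpha^{\tau v_i/x_i}$.

The exponents lie in $[0,1]$, so an update multiplies $\|u\|_1$ by at most $1+\delta\tau\,y^{\mathsf T}v\le e^{\delta\tau/\alpha}$. If all $n$ updates take place, the average $\bar v$ of the answers satisfies
$$n\tau(\bar v_i/x_i)\ln\alpha\le\ln d+n\tau\delta/\alpha .$$
Since $\ln\alpha-\delta/\alpha\ge\frac{2\delta}{2+\delta}-\frac{\delta}{1+\delta}\ge\delta^2/6$, we get $\bar v\le x$. Return the uniform distribution on the answers. □

Define
$$\mathcal P=\{x\in[\tau,\infty)^d:\ x\ge q\text{ for some }q\in\operatorname{conv}\mathcal S\},\qquad\Phi(w)=\min_{\mathcal P}F_w.$$
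Evaluating $F_{w_t}$ at $\max\{v,\tau\mathbf 1\}$, with $v$ optimal for $c_t$, gives
$$\Phi(w_t)\le\mathrm{OPT}(c_t)+d\Lambda_t/\Gamma+\tau d\Gamma^3\Lambda_t\le(1+2\varepsilon)\mathrm{OPT}(c_t).\tag{4}$$

**Lemma 3.** *Let $\mathcal K$ be any polyhedron that occurs in the algorithm, let $w$ be positive, and let $x=\arg\min_{\mathcal K}F_w$.*

1. *$F_w(x)\le\alpha^6\Phi(w)\le(1+63\delta)\Phi(w)$. If $\mathrm{Test}(x)$ returns a distribution, then also $F_w(x)\ge\Phi(w)$.*
2. *Multiplying $w_i$ by $1+\eta$ raises the minimum over $\mathcal K$ by at least $\eta w_ix_i^p/(1+\varepsilon)$.*
3. *Adding a constraint returned by $\mathrm{Test}(x)$ raises the minimum by at least $\frac14a\delta^2\tau^2\min_iw_i$.*

*Proof.* (1) For every vector $y$ returned by Test and every $z\in\alpha^3\mathcal P$,
$$y^{\mathsf T}z\ge\alpha^3\mathrm{OPT}(y)\ge\alpha^2y^{\mathsf T}\mathcal O(y)>\alpha.$$
Thus $\alpha^3\mathcal P\subseteq\mathcal K$, and the upper bound follows from $3p\le6$. If Test returns a distribution, then $x\in\mathcal P$.

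(2) Let $D(z,x)=z^p-x^p-px^a(z-x)\ge0$ for scalars $z,x$. First-order optimality gives
$$F_w(z)-F_w(x)\ge w_iD(z_i,x_i)\quad\text{for all }z\in\mathcal K\text{ and all }i.\tag{5}$$
The function $D(z_i,x_i)+\eta z_i^p$ is smallest at $z_i=x_i(1+\eta)^{-1/a}$, where it equals $ax_i^p\big(1-(1+\eta)^{-1/a}\big)$. Now use $(1+\eta)^{1/a}\ge1+\varepsilon$.

(3) The new minimizer $z$ satisfies $y^{\mathsf T}z\ge\alpha\,y^{\mathsf T}x$, so $z_i\ge\alpha x_i$ for some $i$. Then $D(z_i,x_i)\ge x_i^p(\alpha^p-1-p\delta)\ge\tau^2a\delta^2/4$. Apply (5). □

#### 4.1.2 The hard instance

The game has $K$ stages. All good actions contain most of a hidden set $H$. In stage $j$ the oracle shows $H$ only as part of $H\cup W_j$, while the adversary charges $W_j$. Random initial losses keep the player from separating the two sets.

Two difficulties remain. First, the oracle is a fixed function, so it must infer the stage from the query. For this we use a second set $G$ of arms, whose cheap part shrinks from stage to stage. Second, a query that penalizes $H\cup W_j$ could force the oracle to reveal another stage. To prevent this we arrange the actions in levels. An action of another stage will then be matched, within the factor $\alpha$, by an action of stage $j$ on the next level.

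**Parameters.** Put
$$k=\lceil1000(s+\ln(Qd))\rceil,\qquad\zeta=\frac1{10^4\ln(32\gamma)},\qquad\nu=\delta\zeta^2,$$
$$n_1=\lceil1000k/\nu\rceil,\qquad\Delta_r=\lfloor\nu n_r\rfloor,\qquad n_{r+1}=n_r+\Delta_r.$$
Let $\bar r$ be the first index with $n_{\bar r}\ge16\gamma n_1$. Then $n_{\bar r}\le32\gamma n_1$. Since $\Delta_r\ge\nu n_r/2$, we have $\bar r=O(\delta^{-1}\ln^3\gamma)$. Set
$$h=12\bar rk,\qquad K=\left\lceil\max\{416\gamma\bar r,\ n_{\bar r}/(\zeta k)\}\right\rceil=O(\delta^{-1}\gamma\ln^3\gamma).$$
By (3), $34Kk\le d$. Finally, let
$$\lambda_1=0,\qquad\lambda_{r+1}=\lambda_r+\frac k{n_r}+\frac{3\zeta\Delta_r}{n_{r+1}},\qquad\beta_r=e^{-\lambda_rn_r}.$$
We have $\sum_rk/n_r\le3k/(\nu n_1)\le0.003$ and $\sum_{r<\bar r}\Delta_r/n_{r+1}\le\ln(32\gamma)$. Hence
$$\lambda_r+k/n_r\le0.01\qquad(r\le\bar r).\tag{6}$$

**Random sets.** Fix disjoint sets of arms $E$ and $G$ with $|E|=h+Kk$ and $|G|=32Kk$. Fix also a partition of $G$ into $8K$ *groups* of size $4k$. Make the following random choices, each with fresh randomness.

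- Partition $E$ uniformly into $H$ of size $h$ and $W_1,\dots,W_K$ of size $k$. Put $U_j=H\cup W_j$.
- Choose disjoint *blocks* $B_1,\dots,B_{2K}\subseteq G$ of size $k$ uniformly. For $j\le K$ put $A_j=B_j\cup\dots\cup B_{2K}$ and $D_j=G\setminus A_j$. The *$j$-type* of a set $Y\subseteq G$ is $(|Y\cap A_j|,|Y\cap D_j|)$.
- For each stage $j\le K$, each level $r\le\bar r$ and each $j$-type of total size $n_r$, draw $\lceil d^3/\beta_r\rceil$ independent uniform sets of that type. These are the *templates* of stage $j$ and level $r$.

There are at most $2d^5/\beta_r$ templates of level $r$ over all stages.

**Actions.** The family $\mathcal S_0$ consists of the *small* actions, which are the $k$-subsets of single groups, and the *large* actions, which are the $n_{\bar r}$-subsets of $G$. For $1\le j\le K$, the family $\mathcal S_j$ consists of all $X\cup Y$ such that, for some $r$,
$$Y\text{ is a template of stage }j\text{ and level }r,\qquad X\subseteq U_j,\qquad|U_j\setminus X|\le rk.$$
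Let $\mathcal S$ be the upward closure of $\mathcal S_0\cup\dots\cup\mathcal S_K$.

**Oracle.** Given $w$, let $Z$ be the $8Kk$ cheapest arms of $G$, with ties broken by index. Write $z(Y)=|Y\cap Z|/|Y|$, and call a template *biased* if $z(Y)>0.9$. Define an index $\hat\jmath(w)$ as follows.

- If $z(B_{2K})\ge0.6$, take the least $i\le K$ with $z(B_i)\ge0.4$.
- Otherwise, take the least stage that has a biased template.

If the required index does not exist, take $\hat\jmath(w)=1$.

Let $\mathcal O_j(w)$ be the cheapest member of $\mathcal S_0\cup\mathcal S_j$. Ties are broken by a fixed order on all sets in which $\mathcal S_0$ comes first. The oracle $\mathcal O$ returns $\mathcal O_{\hat\jmath(w)}(w)$ if this costs at most $\alpha\,\mathrm{OPT}(w)$, and an optimal action otherwise. It is an $\alpha$-approximation oracle by definition.

**Losses.** Let $N=\lfloor T/K^2\rfloor$. Losses not specified below are zero.

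- The first $2N$ rounds give the arms of $E$ independent total losses, spread evenly over these rounds. The totals are uniform on $[0,2N]$ for arms in $H$ and on $[0,N]$ for the others.
- Stage $j$ lasts $N$ rounds. In each of them, arms in $W_j\cup D_j$ have loss $1$ and arms in $A_j$ have loss $k/n_{\bar r}$.
- After stage $j<K$ come $jN$ rounds in which arms in $B_j$ have loss $1-k/n_{\bar r}$. At their end, every arm of $D_{j+1}$ has cumulative loss $jN$.

This uses at most $K^2N\le T$ rounds.

Fix a stage $j$ and a vector $w\ge0$. Let $\pi_n(\theta)$ be the maximum, over $j$-types of total size $n$, of the fraction of sets $Y$ of that type with $w(Y)\le\theta$. The next lemma lets us move up one level.

**Lemma 4.** *If $r<\bar r$ and $\pi_{n_r}(\theta)\ge\beta_re^{-k}$, then $\pi_{n_{r+1}}(\alpha\theta)\ge\beta_{r+1}$.*

*Proof.* Write $n=n_r$ and $\lambda=\lambda_r+k/n$, so that $\pi_n(\theta)\ge e^{-\lambda n}$. Call an arm *light* if its weight is at most $\theta/(\zeta^2n)$. Let $\varphi$ be the larger of the fractions of light arms in $A_j$ and in $D_j$.

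A set of cost at most $\theta$ has at most $n'=\lfloor\zeta^2n\rfloor$ arms that are not light. Draw a set $Y$ of the maximizing type, one arm at a time. Any specified $n-n'$ draws are all light with probability at most $\varphi^{n-n'}$. Therefore
$$e^{-\lambda n}\le\binom n{n'}\varphi^{n-n'}\le(e/\zeta^2)^{\zeta^2n}\,\varphi^{(1-\zeta^2)n}.$$
By (6) and $\zeta\le10^{-4}$, this gives $\ln(1/\varphi)\le\lambda+\zeta$. In particular, $\varphi\ge0.9$.

Extend $Y$ by $\Delta_r$ further arms, drawn without replacement from the one of $A_j,D_j$ that attains $\varphi$. The resulting set is uniform within its type. Since $|A_j|,|D_j|\ge Kk\ge n_{\bar r}/\zeta$, each new arm is light with conditional probability at least $\varphi-\zeta\ge e^{-\lambda-3\zeta}$.

So with probability at least $e^{-\lambda n-(\lambda+3\zeta)\Delta_r}=\beta_{r+1}$, the extended set costs at most $\theta+\Delta_r\theta/(\zeta^2n)\le\alpha\theta$. □

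Now fix a round $t$ of stage $j$, and let $u$ be the number of earlier rounds in this stage. The *view* consists of $A_j$, $U_j$, the templates of stage $j$, the vector $L_{t-1}$ and the seed $\omega$. It determines the function $\mathcal O_j$ and the set
$$I=\{e\in U_j:\ u\le L_{t-1,e}\le u+N\}.$$
Call the view *regular* if the following conditions hold.

- (R1) Every group contains at most $k/2$ arms of $A_j$.
- (R2) For all $r$, $w$ and $\theta$ with $\pi_{n_r}(\theta)\ge\beta_r$, some template of stage $j$ and level $r$ costs at most $\theta$.
- (R3) $|I|\ge h/3$.

**Lemma 5.** *The view is regular with probability at least $0.9$. Conditionally on the view:*

1. *each $B_i$ is a uniform $k$-subset of $D_j$ if $i<j$, and of $A_j$ if $i\ge j$;*
2. *each template of a stage other than $j$ is uniform given its $j$-type;*
3. *$W_j$ is a uniform $k$-subset of $I$.*

*Proof.* The set $A_j$ has density at most $1/16$ in $G$. By Hoeffding's inequality, (R1) fails with probability at most $8Ke^{-k/32}$.

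Halfspaces in $\mathbb R^G$ have VC dimension $|G|+1$. By Sauer's lemma there are at most $(2^{|G|}+1)^{|G|+1}\le2^{d^2}$ families of the form $\{Y\subseteq G:w(Y)\le\theta\}$. If such a family contains a $\beta_r$ fraction of some type, the templates miss it with probability at most $e^{-d^3}$. So (R2) fails with probability at most $d\,2^{d^2}e^{-d^3}$.

Each arm of $H$ lies in $I$ independently with probability $1/2$, so (R3) fails with probability at most $e^{-h/18}$. The three failure probabilities sum to less than $0.1$.

On $G$, the vector $L_{t-1}$ takes one deterministic value on $A_j$ and another on $D_j$. Given $A_j$, the rest of the view is therefore independent of the blocks and of the other stages' templates. Their conditional law is invariant under permutations of $G$ that preserve $A_j$. This proves (1) and (2).

Given the partition of $E$, the coordinates of $L_{t-1}$ on $E$ are independent. They are uniform on $[0,2N]$ in $H$ and on $[u,u+N]$ in $W_j$. For fixed $U_j$, every choice of $W_j\subseteq I$ thus has the same likelihood, and every other choice has likelihood zero. This proves (3). □

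**Lemma 6.** *Condition on a regular view and fix $w\ge0$. Then $\mathcal O(w)=\mathcal O_j(w)$ with probability at least $1-5d^6e^{-k/50}$.*

*Proof.* Let $\theta_r$ be the least $\theta$ with $\pi_{n_r}(\theta)\ge\beta_re^{-k}$. Note that $z(D_j)\le8/30$ always. By Lemma 5, the following events fail with the stated probabilities.

- (a) For each $r$, every level-$r$ template of another stage costs at least $\theta_r$. A single template violates this with probability at most $\beta_re^{-k}$, so the total is at most $2d^6e^{-k}$.
- (b) Each $z(B_i)$ is within $0.1$ of $z(D_j)$ if $i<j$, and of $z(A_j)$ if $i\ge j$. The failure probability is at most $4Ke^{-k/50}$.
- (c) If $z(A_j)\le0.7$, no template of another stage is biased. By (6), the failure probability is at most $\sum_r2d^5e^{0.01n_r}e^{-0.08n_r}\le2d^6e^{-k}$.

Assume (a)–(c). We first show that $\mathcal O_j(w)$ costs at most $\alpha\,\mathrm{OPT}(w)$. It suffices to compare it with an action $X\cup Y\in\mathcal S_i$, where $i\ne0,j$. Let $r$ be the level of this action. If $r=\bar r$, then $Y$ itself belongs to $\mathcal S_0$. If $r<\bar r$, Lemma 4 and (R2) give a template $Y'$ of stage $j$ and level $r+1$ with
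$$w(Y')\le\alpha\theta_r\le\alpha w(Y).$$
Moreover, $|U_j\setminus(X\cap H)|=|H\setminus X|+k\le(r+1)k$. Hence $(X\cap H)\cup Y'$ belongs to $\mathcal S_j$, and it costs at most $\alpha w(X\cup Y)$.

It remains to show that $\mathcal O_{\hat\jmath(w)}(w)=\mathcal O_j(w)$. If $z(B_{2K})\ge0.6$, then (b) gives $z(A_j)\ge0.5$ and $z(B_j)\ge0.4$. It also gives $z(B_i)\le8/30+0.1<0.4$ for $i<j$. So $\hat\jmath(w)=j$.

If $z(B_{2K})<0.6$, then $z(A_j)\le0.7$, and by (c) only stage $j$ can have a biased template. If it has one, then $\hat\jmath(w)=j$. If it has none, every template has at least $n_1/10\ge k$ arms outside $Z$. Some group contains $k$ arms of $Z$, and these form a small action that costs no more than any template. In that case all the $\mathcal O_i(w)$ equal the same member of $\mathcal S_0$. □

### 4.2 Proofs of the Main Results

*Proof of Theorem 1.* In this proof $\varepsilon\le1/100$ is the parameter of the algorithm. Put $\Psi_t=F_{w_t}(x_t)$, also for $t=T+1$. Lemma 3(1), (4) and (2) give $e^\varepsilon\Psi_t\le66\varepsilon\Gamma^2\Lambda_t$.

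*Number of calls.* The minimum value never decreases during a replay, and it ends at $\Psi_t\le\Gamma^2\Lambda_t$. By Lemma 3(3), at most $4\Gamma^{11}/(a\delta^2)$ constraints are added in a round. At most $4Jd+1$ tests return a distribution. Lemma 2 gives the bound on $Q$.

*Marginals.* By Markov's inequality and (1), the event excluded in line 4 has probability at most $w_t^{\mathsf T}x_t/(\Gamma^3\Lambda_t)\le66\varepsilon/\Gamma\le\varepsilon$. Thus $q_t=\mathbb E[V_t\mid\mathcal F_t]$ satisfies
$$q_{t,i}\le\frac{x_{t,i}}{1-\varepsilon}\le\frac{e^\varepsilon x_{t,i}^p}{1-\varepsilon}.\tag{7}$$

*Charges.* If exactly one counter $i$ moves in round $t$, let $g_t=\eta c_{t,i}q_{t,i}$. Otherwise let $g_t=0$. By Lemma 1, $\mathbb E\,V_t^{\mathsf T}\ell_t\le e^\varepsilon\mathbb E\,g_t$. We bound $\sum_tg_t$ on every sample path in terms of $M=\mathrm{OPT}(c_{T+1})$.

If $c_{t,i}\ge\Gamma^3\Lambda_t$, then $q_{t,i}=0$ and there is no charge. If $c_{t,i}<\Lambda_t/\Gamma$, the charge is at most $\eta c_{t,i}$. For a fixed arm these charges are bounded by a geometric series with sum $\Lambda_{T+1}/\Gamma$. Over all arms they total at most $\varepsilon M$.

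Call the remaining rounds with exactly one moving counter *ordinary*. In an ordinary round, let $w_t^+$ be $w_t$ with coordinate $i$ multiplied by $1+\eta$. In any other round let $w_t^+=w_t$. In both cases $w_t^+\le w_{t+1}$. Put $\Psi_t^+=\min_{\mathcal K_t}F_{w_t^+}\ge\Psi_t$. In an ordinary round $w_{t,i}=c_{t,i}$, so Lemma 3(2) and (7) give
$$g_t\le(1+4\varepsilon)(\Psi_t^+-\Psi_t).$$

*Resets.* If round $t$ has no reset, the next replay passes through $\mathcal K_t$, because Settle is deterministic. Then $\mathcal K_{t+1}\subseteq\mathcal K_t$ and $\Psi_t^+\le\Psi_{t+1}$. If round $t$ has a reset, Lemma 3(1) gives
$$\Psi_t^+\le(1+63\delta)\Phi(w_{t+1})\le\Psi_{t+1}+63\delta\,\Phi(w_{t+1}).$$

Consider the resets with $\Lambda_{t+1}=\Lambda$. At most one is caused by a change of scale. Each of the others discards at least $b+1$ steps made at this scale. So there are at most $1+4Jd/(b+1)$ of them. By (2) and (4), each has $\Phi(w_{t+1})\le2\min\{M,\Gamma^2\Lambda\}$. The possible scales are at most $M$ and form a geometric sequence with ratio $\Gamma$, so this last bound sums to at most $8M$ over all scales. Telescoping yields
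$$\sum_t(\Psi_t^+-\Psi_t)\le(1+63\delta)(1+2\varepsilon)M+504\,\delta\left(1+\frac{4Jd}{b+1}\right)M.$$

The expected loss is therefore at most $\gamma'\,\mathbb EM$, where $\gamma'=1+10\varepsilon+C\delta(1+Jd/(b+1))$. By Lemma 1, $\mathbb EM\le\mathbb E\,v^{\mathsf T}L_T+\kappa d$ for every $v\in\mathcal S$. Hence $R_T^{\gamma'}\le\gamma'\kappa d$. Substituting the values of $J$ and $\kappa$ and using $b+1\ge(s+1)/\lceil\log_2(d+1)\rceil$ completes the proof. □

*Proof of Theorem 2.* Draw the instance of Section 4.1.2 independently of the seed. Fix a round $t$ of stage $j$ and condition on a regular view.

For each $\sigma\in\{0,1\}^s$, simulate the player's choice on input $(t,L_{t-1},\sigma,\omega)$, answering its calls with $\mathcal O_j$. This produces at most $Q$ queries and an output $V^\sigma$. Add the query $\mathbf 1-V^\sigma$. All these queries and outputs are determined by the view. By Lemma 6, $\mathcal O$ agrees with $\mathcal O_j$ on all the queries, except with probability at most
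$$2^s(Q+1)\cdot5d^6e^{-k/50}<0.1.$$

If $|U_j\setminus V^\sigma|\le\bar rk=h/12$, then by (R3) the set $V^\sigma$ omits at most a quarter of $I$. By Lemma 5(3), every such $V^\sigma$ contains at least $k/2$ arms of $W_j$, except with probability at most $2^se^{-k/8}<0.1$.

Thus, with probability at least $1/2$, the view is regular and neither exception occurs. On this event the real execution coincides with the simulation for the actual memory content $\sigma_{t-1}$. Since $V_t\in\mathcal S$, we have $\mathrm{OPT}(\mathbf 1-V_t)=0$. So $V_t$ contains the action $\mathcal O(\mathbf 1-V_t)=\mathcal O_j(\mathbf 1-V_t)$, which lies in $\mathcal S_0\cup\mathcal S_j$. There are three cases.

- The action is small. By (R1), $V_t$ contains at least $k/2$ arms of $D_j$.
- The action is large. Then $V_t$ contains $n_{\bar r}$ arms, each with loss at least $k/n_{\bar r}$.
- The action lies in $\mathcal S_j$. Then $|U_j\setminus V_t|\le\bar rk$, so $V_t$ contains at least $k/2$ arms of $W_j$.

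In each case $V_t^{\mathsf T}\ell_t\ge k/2$. Summing over the $KN$ stage rounds, the player's expected loss is at least $KNk/4$.

For comparison, take $U_K\cup Y$, where $Y$ is a template of stage $K$, level $1$ and type $(n_1,0)$. In every realization its total loss is at most
$$2N(h+k)+n_1\cdot\frac{KNk}{n_{\bar r}}\le26N\bar rk+\frac{KNk}{16\gamma}\le\frac{KNk}{8\gamma}.$$
Hence some realization of the instance has $R_T^\gamma\ge KNk/8$. Since $N\ge T/(2K^2)$, this is at least $kT/(16K)\ge T/d$. □

*Proof of Corollary 1.* For the upper bound, apply Theorem 1 with $\varepsilon=1$ and with $\alpha$ replaced by $\max\{\alpha,1+1/d\}$. For the lower bound, apply Theorem 2 with $\gamma=\delta d/\big(C(s+\ln(Qd))\ln^3d\big)$ if this is at least $2$. Otherwise the trivial bound $\gamma\ge1$ suffices. □

### 4.3 Discussions

The proof of Theorem 2 never uses how the memory is written. It remains valid if the $s$ bits are supplied in each round by an adviser who knows $\mathcal S$, the oracle and all future losses. Showing the player $\ell_{t-1}$ when it chooses $V_t$ does not help either, since the adversary can insert a zero round before every round at the cost of a factor two in $T$.

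Theorem 1 is a full-information result. Theorem 2 holds under full information and hence under semi-bandit feedback, where an estimate built from the player's own actions counts as memory. The semi-bandit algorithm of [1] stores $d$ such estimates, so our lower bound applies to its full-information version and not directly to that algorithm.

Both theorems measure oracle calls. Algorithm 1 also minimizes explicit convex functions over polyhedra, and we have assumed that it does so exactly.

## 5 Conclusion and Future Work

With an approximation oracle, the cumulative loss is not an adequate summary of the past. An oracle error of $\alpha-1$ must be paid for with about $(\alpha-1)d$ further bits of memory, and with fewer bits the attainable factor grows in inverse proportion.

It remains open to close the logarithmic gap and to find the trade-off for large $\alpha$ or for actions of size at most $m\ll d$. Our lower bound is for black-box reductions. It would also be interesting to know how much memory is needed with a specific oracle, such as the pricing algorithm for vertex cover used in the experiments of [1].
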